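# On The Converse Of Bruck's Theorem For Cesàro Means Of Nonexpansive Mappings\*

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonexpansive self-mapping of a bounded closed convex set has property (A) if the Cesàro means of each orbit form an approximate fixed point sequence. Bruck proved that in a uniformly convex space every such mapping has property (A). We ask whether the converse is true. It is false in general: every infinite-dimensional superreflexive space has an equivalent norm which is not even uniformly non-square, but for which all these mappings have property (A). For $1<p<\infty$, it is true for the spaces $\ell_p(X)$ and $L_p(X)$, for Lorentz sequence spaces $d(w,p)$, and for reflexive spaces with property $(m_p)$. It becomes true in every Banach space if a common order of convergence, however slow, is required.

\*Mathematics Subject Classifications: 47H09, 47H25, 46B20, 46B03.

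## 1 Introduction

Let $C$ be a nonempty bounded closed convex subset of a real Banach space $X$, and let $T:C\to C$ be nonexpansive, that is, $\|Tx-Ty\|\le\|x-y\|$ on $C$. The Cesàro means of $T$ are
$$T_nx=\frac1{n+1}\sum_{j=0}^nT^jx .$$
Following Yang, Li and Cui [19], we say that $T$ has *property (A)* if
$$\lim_{n\to\infty}\|T_nx-T(T_nx)\|=0\qquad\text{for every }x\in C.$$
We call $X$ an *(A)-space* if this holds for all such $C$ and $T$.

In 1981, Bruck [4] proved that uniformly convex spaces are (A)-spaces. Freund and Kohlenbach [8] later gave an explicit rate. In 1989, Khamsi [14] obtained converses to some related facts. In particular, he showed that $X$ is strictly convex if nonexpansive mappings on its convex subsets always have convex fixed point sets. In 2000, Atsushiba and Takahashi [2] proved an ergodic theorem which gives property (A) in strictly convex spaces when $C$ is compact.

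In 2007, Song and Chen [18] studied viscosity iterations with Cesàro means in uniformly convex spaces. In 2009, Yang, Li and Cui [19] considered reflexive, strictly convex spaces with a uniformly Gâteaux differentiable norm instead, and made property (A) a hypothesis on $T$. This raises a question that we have not seen discussed: *is every (A)-space uniformly convex?* A failure of uniform convexity readily produces mappings that violate (A) for a long finite time. But (A) concerns one orbit of one mapping, with no rate, so such examples do not decide the matter.

The answer is negative. In Theorem 8 we extend Bruck's theorem to strictly convex spaces in which uniform convexity is required only at some sums of terms of separated sequences. In Theorem 9 we show that every infinite-dimensional superreflexive space has a norm of this kind that is not uniformly non-square. We know of no earlier (A)-space that is not uniformly convex.

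In the other direction, let $1<p<\infty$. Theorem 14 shows that an arbitrary Banach space $X$ is uniformly convex if and only if $\ell_p(X)$ is an (A)-space, and also if and only if (A) holds on its unit ball with a common order of convergence. Theorem 15 shows that Lorentz sequence spaces $d(w,p)$ and reflexive spaces with property $(m_p)$ are (A)-spaces only when they are uniformly convex. In particular, property (A) can fail in the spaces considered in [19].

## 2 Preliminaries

The closed unit ball of $X$ is denoted by $B_X$, and $t^+=\max\{t,0\}$. A sequence is *$\varepsilon$-separated* if any two of its terms are at distance at least $\varepsilon$. Put
$$\Phi(\varepsilon,\delta)=\{z\in X:\ \|z\pm b\|\le\|z\|+\delta\ \text{ for some } b \text{ with }\|b\|\ge\varepsilon\},$$
where the inequality is required for both signs. Then $X$ is uniformly convex if and only if for each $\varepsilon>0$ there is $\delta>0$ such that $\Phi(\varepsilon,\delta)$ misses $B_X$. It fails to be uniformly convex if and only if it contains a *flat sequence*, by which we mean pairs $(a_m,b_m)$ with
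$$\|a_m\pm b_m\|\le1,\qquad \|a_m\|\to1,\qquad \inf_m\|b_m\|>0 .$$
If $\|a\pm b\|\le1$ and $f$ is a norm-one functional with $f(a)=\|a\|$, then
$$|f(b)|\le1-\|a\|,\qquad\text{and}\qquad\|sa+tb\|\le|s|\ \text{ whenever } |t|\le|s|. \tag{1}$$

A *mean* on a set $\Omega$ is a positive linear functional $M$ on the bounded real functions on $\Omega$ with $M(1)=1$. We write $M(A)=M(1_A)$ and call $A$ *null* if $M(A)=0$. The mean is *$\sigma$-invariant*, for $\sigma:\Omega\to\Omega$, if $M(g\circ\sigma)=M(g)$ for all $g$. We need the following known results.

LEMMA 1. [4, 8] If $X$ is uniformly convex and $C\subset X$ is bounded, closed and convex, then $\|T_nx-T(T_nx)\|\to0$ uniformly over all $x\in C$ and all nonexpansive $T:C\to C$.

LEMMA 2. (i) [12] If $X$ is not superreflexive, there is $\theta\in(0,1]$ such that $B_X$ contains dyadic trees of every finite height in which each non-terminal node $y$ has successors $y\pm b$ with $\|b\|\ge\theta$.

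(ii) [7, 17] A superreflexive space has an equivalent uniformly convex norm and has type $q$ for some $q>1$. Hence there is a constant $K_X$ such that independent, finitely valued random vectors $Y_1,\dots,Y_d$ in a bounded convex set $C$ satisfy
$$\mathbb E\Big\|\frac1d\sum_{i=1}^d(Y_i-\mathbb EY_i)\Big\|\le K_X\,d^{1/q-1}\operatorname{diam}C .$$

LEMMA 3. [6, 11] If $X$ contains an isomorphic copy of $\ell_1$ and $1>\varepsilon_k\downarrow0$, then there are $e_n\in B_X$ such that $\|\sum_{n\ge k}t_ne_n\|\ge(1-\varepsilon_k)\sum_{n\ge k}|t_n|$ for all $k$ and all $(t_n)\in\ell_1$.

## 3 Main Results

We say that $X$ satisfies *condition (S)* if for every $\varepsilon>0$ there is $\delta>0$ with the following property: for any two $\varepsilon$-separated sequences $\{y_m\}$ and $\{z_n\}$ in $B_X$,
$$y_m+z_n\notin\Phi(\varepsilon,\delta)\quad\text{for some } m<n. \tag{2}$$
Uniformly convex spaces satisfy (S). By scaling, (S) provides for all $R,r,\varepsilon>0$ a number $\delta=\delta(R,r,\varepsilon)>0$ such that (2) holds for all $r$-separated sequences in $RB_X$.

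LEMMA 4. A Banach space satisfying (S) is superreflexive.

PROOF. Suppose not, and take $\theta$ from Lemma 2(i). Choose a $1$-separated sequence $\{z_n\}$ in $B_X$ and a free ultrafilter $\mathcal U$. The function $\tau(y)=\lim_{\mathcal U}\|y+z_n\|^2$ takes values in $[0,4]$ on $B_X$.

Fix $N$, and place a scaled tree of height $N$ in each ball $\frac12z_m+\frac18B_X$. Comparing the averages of $\tau$ over consecutive levels, we find a node $y_m$ and a vector $b_m$ with $\|b_m\|\ge\theta/8$ such that
$$\tfrac12\big(\tau(y_m+b_m)+\tau(y_m-b_m)\big)-\tau(y_m)\le 4/N .$$
For nonnegative numbers, $2\gamma\le\alpha+\beta$ and $\frac12(\alpha^2+\beta^2)-\gamma^2\le\eta$ imply $\max\{\alpha,\beta\}\le\gamma+2\sqrt\eta$. Hence, for each $m$, the set of $n$ with $y_m+z_n\in\Phi(\theta/8,2\sqrt{5/N})$ belongs to $\mathcal U$. After passing to a subsequence of $\{z_n\}$, this inclusion holds for all $m<n$. Since $\{y_m\}$ is $\frac14$-separated and $N$ is arbitrary, (S) fails. ∎

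Given a mean $M$ on $\Omega$, we call a bounded map $\xi:\Omega\to X$

- *$r$-scattered* if the preimage of every closed ball of radius $r$ is null;
- *tight* if $\inf_FM\{\operatorname{dist}(\xi,F)>r\}=0$ for every $r>0$, where $F$ runs over the nonempty finite subsets of $X$;
- *rotund* if for every $\varepsilon>0$ there is $\delta>0$ such that $\{\xi\in\Phi(\varepsilon,\delta)\}$ is null.

Linear combinations of tight maps are tight. In iterated means, a subscript shows the variable on which a mean acts.

LEMMA 5. Let $X$ satisfy (S), and let $y:\Omega\to RB_X$ and $z:\Omega'\to RB_X$ be $r$-scattered for means $M$ and $M'$. Then, with $\delta=\delta(R,r,\varepsilon)$,
$$M_\omega M'_{\omega'}\,1_{\Phi(\varepsilon,\delta)}\big(y(\omega)+z(\omega')\big)=0 .$$

PROOF. Suppose that the left side equals $2c>0$. Put $A_\omega=\{\omega':y(\omega)+z(\omega')\in\Phi(\varepsilon,\delta)\}$. The set $\{\omega:M'(A_\omega)\ge c\}$ is not null, so it contains points $\omega_m$ for which $\{y(\omega_m)\}$ is $r$-separated.

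Regard $M'$ as a Radon probability on the Stone–Čech compactification of the discrete set $\Omega'$, and the $A_{\omega_m}$ as clopen sets. Their upper limit has measure at least $c$, so some point of the support lies in infinitely many of them. Keeping only these indices, we may assume that no finite intersection of the $A_{\omega_m}$ is null. We can then choose $\omega_n'\in\bigcap_{m<n}A_{\omega_m}$ inductively so that $\{z(\omega_n')\}$ is $r$-separated. This contradicts (2). ∎

In the next two lemmas, $C$ is bounded, closed and convex, and $T:C\to C$ is nonexpansive.

LEMMA 6. One of the following holds:

(a) the identity of $C$ is $r$-scattered for some $r>0$ and some $T$-invariant mean on $C$;

(b) the identity of $C$ is tight for every $T$-invariant mean on $C$.

PROOF. Suppose that tightness fails for an invariant mean $\mu$ and a number $r>0$. For nonempty finite $F\subset C$, let $\chi_F$ be the indicator of $\{x\in C:\operatorname{dist}(x,F)>r\}$. It decreases as $F$ grows. Therefore $\mu'(g)=\lim_F\mu(g\chi_F)$ is a positive linear functional, and $\mu'(1)>0$.

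Nonexpansiveness gives $\chi_{T(F)}\circ T\le\chi_F$. Thus, for $g\ge0$,
$$\mu'(g)\le\mu(g\chi_{T(F)})\le\mu((g\circ T)\chi_F).$$
Hence $\mu'(g)\le\mu'(g\circ T)$, and applying this to $\sup g-g$ gives equality. So $\mu'/\mu'(1)$ is an invariant mean. It vanishes on balls of radius $r$ centred in $C$, and hence on all balls of radius $r/2$. ∎

Let $M$ be a $\sigma$-invariant mean on $\Omega$. We call $\xi:\Omega\to C$ *stationary* if $M\|\xi\circ\sigma-T\xi\|=0$. Uniform limits of stationary maps are stationary.

The main step is part (iii) of the next lemma. There we use the lack of compactness to tilt an arbitrary segment slightly, into a direction where the norm is rotund.

LEMMA 7. Let $X$ be strictly convex, and let $\xi,\eta$ be stationary. Then $\frac12(\xi+\eta)$ is stationary in each of the following cases:

(i) $\frac12(\xi-\eta)$ is rotund;

(ii) $\xi$ and $\eta$ are tight;

(iii) $X$ satisfies (S) and alternative (a) of Lemma 6 holds.

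PROOF. Define on $\Omega$
$$b=T\frac{\xi+\eta}2-\frac{T\xi+T\eta}2,\qquad L=\|\xi-\eta\|-\|T\xi-T\eta\|,\qquad e=\|\xi\circ\sigma-T\xi\|+\|\eta\circ\sigma-T\eta\| .$$
We have $L\ge0$ and $M(e)=0$, so invariance gives $M(L)=0$. It suffices to show that $\{\|b\|\ge\varepsilon\}$ is null for each $\varepsilon>0$. Since $T$ is nonexpansive,
$$\Big\|\frac{T\xi-T\eta}2\pm b\Big\|\le\Big\|\frac{T\xi-T\eta}2\Big\|+\frac L2 . \tag{3}$$

(i) Put $z=\frac12(\xi-\eta)$. By (3), $\|z\circ\sigma\pm b\|\le\|z\circ\sigma\|+e+L/2$. Hence
$$\{\|b\|\ge\varepsilon\}\subset\{z\circ\sigma\in\Phi(\varepsilon,\delta)\}\cup\{e+L/2>\delta\},$$
and both sets on the right are null for a suitable $\delta>0$.

(ii) Suppose that $M\{\|b\|\ge\varepsilon\}=c>0$. Choose finite sets $F_j$ such that, off a set of mean less than $c2^{-j}$, both $\xi$ and $\eta$ are within $1/j$ of $F_j$. For each $k$ there is $\omega_k$ outside the first $k$ exceptional sets with $\|b(\omega_k)\|\ge\varepsilon$ and $L(\omega_k)<1/k$. The sequence $(\xi(\omega_k),\eta(\omega_k))$ is totally bounded. Passing to the limit in (3) along a convergent subsequence contradicts strict convexity.

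(iii) Let $\nu$ be the mean in (a). On $\Omega\times C\times C$, with variables $(\omega,u,v)$, the mean $M_\omega\nu_u\nu_v$ is invariant under $\sigma\times T\times T$. The maps $\xi,\eta,u,v$ are stationary for it. By Lemma 5, applied for each fixed $\omega$, every map
$$h(\omega)+su+tv\qquad(h\text{ bounded},\ s\ne0,\ t\ne0) \tag{4}$$
is rotund, because $\delta$ can be chosen independently of $\omega$.

We now apply (i) repeatedly, each time to a half-difference of the form (4). First, $\xi_0=\frac12(u+v)$ is stationary. By induction, so are the maps $\xi_{k+1}=\frac12(\xi+\xi_k)$. Then so are the maps $\frac12(\xi_k+\eta)$. Since $\xi_k=\xi+2^{-k}(\xi_0-\xi)$ tends to $\xi$ uniformly, $\frac12(\xi+\eta)$ is stationary. It depends only on $\omega$, so it is stationary for $M$. ∎

THEOREM 8. Let $X$ be a strictly convex Banach space satisfying (S), $C$ a nonempty bounded closed convex subset of $X$, and $T:C\to C$ nonexpansive. Then
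$$\lim_{n\to\infty}\ \sup_{x\in C}\|T_nx-T(T_nx)\|=0 .$$
In particular, $X$ is an (A)-space.

PROOF. As in Bruck [4], we approximate long averages by averages of a fixed length. Suppose that $n_k\to\infty$ and $\|T_{n_k}x_k-T(T_{n_k}x_k)\|\ge\varepsilon>0$. By Lemma 4 we may use Lemma 2(ii). Choose a power of two $d$ for which the bound there is at most $\varepsilon/3$.

Let $\mathbb E_kg$ be the average of $g(T^{j_1}x_k,\dots,T^{j_d}x_k)$ over $0\le j_1,\dots,j_d\le n_k$. For a free ultrafilter $\mathcal U$, $M=\lim_{\mathcal U}\mathbb E_k$ is a mean on $C^d$. It is invariant under $\sigma=T\times\dots\times T$, since
$$|\mathbb E_k(g\circ\sigma)-\mathbb E_kg|\le \frac{2d\sup|g|}{n_k+1}.$$

The coordinate maps $\xi_1,\dots,\xi_d$ are stationary, and each carries $M$ to a $T$-invariant mean on $C$. So they are tight if Lemma 6(b) holds. Thus part (ii) or part (iii) of Lemma 7, applied to successive midpoints, shows that $\bar\xi=\frac1d\sum\xi_i$ is stationary.

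By the choice of $d$,
$$\mathbb E_k\|\bar\xi-T_{n_k}x_k\|\le\varepsilon/3,\qquad \mathbb E_k\|\bar\xi\circ\sigma-T_{n_k}(Tx_k)\|\le\varepsilon/3 .$$
It follows that
$$\varepsilon\le\frac{2\varepsilon}3+\frac{\operatorname{diam}C}{n_k+1}+\mathbb E_k\|\bar\xi\circ\sigma-T\bar\xi\| .$$
The last two terms tend to zero along $\mathcal U$, a contradiction. ∎

THEOREM 9. Every infinite-dimensional superreflexive space $X$ has an equivalent strictly convex norm which satisfies (S) and for which $X$ contains $(1+\varepsilon)$-isomorphic copies of $\ell_1^2$ for every $\varepsilon>0$. With this norm $X$ is an (A)-space that is not uniformly non-square, and hence not uniformly convex.

PROOF. Let $|\cdot|$ be an equivalent uniformly convex norm. Distances to sets in this proof refer to $|\cdot|$. Take a normalized basic sequence $v_1,w_1,v_2,w_2,\dots$, with biorthogonal functionals $v_k^*,w_k^*\in X^*$ of norm at most $K$. Put $E_k=\operatorname{span}\{v_k,w_k\}$. By reflexivity the basic sequence is weakly null. Hence so is every bounded sequence $x_j\in E_{k_j}$ with $k_j\to\infty$.

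The numbers $d_k=\operatorname{dist}(v_k,\mathbb Rw_k)$ and $d_k'=\operatorname{dist}(w_k,\mathbb Rv_k)$ lie in $[1/K,1]$. Define
$$\|x\|_k=\operatorname{dist}(x,\mathbb Rv_k)+\operatorname{dist}(x,\mathbb Rw_k)+3K\big(d_k|v_k^*(x)|+d_k'|w_k^*(x)|\big)+\frac{|x|}k$$
and $\|x\|=\sup_{k\ge1}\|x\|_k$. Then $|x|\le\|x\|\le(3+6K^2)|x|$. For $x=sv_k+tw_k$ and $j\ne k$,
$$\|x\|_k=(1+3K)(d_k|s|+d_k'|t|)+|x|/k\ \ge\ 3|x|\ \ge\ \|x\|_j .$$
So $(E_k,\|\cdot\|)$ is $(1+1/k)$-isomorphic to $\ell_1^2$.

*Claim.* Let $\{x_j\}$ and $\{b_j\}$ be bounded, with $\operatorname{dist}(x_j,E_{k_j})\ge r>0$ and $\|x_j\pm b_j\|_{k_j}\le\|x_j\|_{k_j}+o(1)$. Then $b_j\to0$.

To prove this, put $q_j=\operatorname{dist}(\cdot,\mathbb Rv_{k_j})$. Every summand of $\|\cdot\|_{k_j}$ is convex, so
$$q_j(x_j+b_j)+q_j(x_j-b_j)-2q_j(x_j)\to0 .$$
If $f_j$ is a norming functional of $x_j$ for $q_j$, it follows that $q_j(x_j+b_j)-f_j(x_j+b_j)\to0$. The quotient norms $q_j$ have modulus of convexity at least that of $|\cdot|$, and $q_j(x_j)\ge r$. Therefore $q_j(b_j-\lambda_jx_j)\to0$, where $1+\lambda_j=q_j(x_j+b_j)/q_j(x_j)$. The same argument applies to $w_{k_j}$, so there are scalars with
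$$b_j=\lambda_jx_j+s_jv_{k_j}+o(1)=\mu_jx_j+t_jw_{k_j}+o(1).$$
Since $\operatorname{dist}(x_j,E_{k_j})\ge r$, we get $\lambda_j-\mu_j\to0$. Applying $v_{k_j}^*$ then gives $s_j\to0$. Thus $b_j=\lambda_jx_j+o(1)$, and the hypothesis yields $|\lambda_j|\,\|x_j\|_{k_j}\to0$. Since $\|x_j\|_{k_j}\ge r$, the claim follows.

We next check strict convexity. Let $x\ne0$ and $\|x\pm b\|\le\|x\|$. If $\|x\|=\|x\|_k$ for some $k$, then $b=0$ because $\|\cdot\|_k$ is strictly convex. Otherwise $\|x\|_{k_j}\to\|x\|$ for some $k_j\to\infty$. Weak lower semicontinuity gives $\liminf_j\operatorname{dist}(x,E_{k_j})\ge|x|$, and $b=0$ by the claim.

Finally we check (S). Given $\varepsilon>0$, put $3r=\varepsilon/(3+6K^2)$. Let $\{y_m\}$ and $\{z_n\}$ be $\varepsilon$-separated in the new unit ball. They are $3r$-separated for $|\cdot|$. We show that some $y_m+z_n$ with $m<n$ has distance at least $r$ from $\bigcup_kE_k$.

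If not, choose $s_{mn}\in\bigcup_kE_k$ with $|y_m+z_n-s_{mn}|<r$. For fixed $m$, the sequence $\{s_{mn}\}_{n>m}$ is bounded and $r$-separated. So it has only finitely many terms in each $E_k$, and is weakly null. From $|y_1-y_2-s_{1n}+s_{2n}|<2r$ we obtain $|y_1-y_2|\le2r$, which is false.

If (S) failed for $\varepsilon$, there would therefore be a bounded sequence $x_j\in\Phi(\varepsilon,1/j)$ at distance at least $r$ from every $E_k$. Choosing $k_j$ with $\|x_j\|_{k_j}\ge\|x_j\|-1/j$ contradicts the claim. So (S) holds, and Theorem 8 applies. ∎

We turn to necessary conditions. The following example uses a bent segment, a device familiar from the study of non-convex fixed point sets (compare [14]).

EXAMPLE 10. Let $\|a\pm b\|\le1$ and $\theta>0$. Define
$$\gamma(t)=ta+\min\{t,2\theta-t\}\,b,\qquad Wx=\gamma\big((2\theta-\|x\|)^+\big).$$
By (1), $W$ is a nonexpansive mapping of $X$ into $2\theta B_X$. It vanishes where $\|x\|\ge2\theta$. We have $W0=2\theta a$ and $\|W(2\theta a)\|\le2\theta(1-\|a\|)$. Therefore
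$$\|W^j0-\theta a+(-1)^j\theta a\|\le j\theta(1-\|a\|),\qquad \|W(\theta a)-\theta a-\theta b\|\le\theta(1-\|a\|). \tag{5}$$

THEOREM 11. An (A)-space is strictly convex and contains no isomorphic copy of $\ell_1$.

PROOF. If $X$ is not strictly convex, take $\|a\|=1$ and $b\ne0$ in Example 10. By (5), $W_n0\to\theta a$ while $W(\theta a)\ne\theta a$. So (A) fails on $2\theta B_X$.

If $X$ contains $\ell_1$, apply Lemma 3 with $\varepsilon_k=2^{-k-3}$. Put $r_n=1+2^{-n}$ and $x_n=r_ne_n$ for $n\ge1$. For $m<n$,
$$\|x_m-x_n\|\ge r_m+r_n-3\varepsilon_m\ge r_{m+1}+r_{n+1}.$$
Hence at most one term of
$$Tx=\sum_n(r_{n+1}-\|x-x_n\|)^+e_{n+1}$$
is nonzero, and $T$ maps $2B_X$ into itself. If the nonzero terms for $x$ and $y$ have different indices $m,n$, then
$$\|Tx-Ty\|\le\|x_m-x_n\|-\|x-x_m\|-\|y-x_n\|\le\|x-y\|.$$
In the other cases $\|Tx-Ty\|\le\|x-y\|$ is clear. Now $Tx_n=x_{n+1}$, and every value of $T$ is a multiple of a single $e_k$. So $\|T_nx_1-T(T_nx_1)\|\ge(1-\varepsilon_1)n/(n+1)$. ∎

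Thus no renorming makes $\ell_1$ an (A)-space, although Lin [15] found one with the fixed point property.

To make use of a flat sequence, we need one orbit that visits infinitely many of its pairs and stays near each for most of the elapsed time. The idea of travelling along a sphere in small steps, with little loss of norm, comes from the Hilbert space examples of Genel and Lindenstrauss [9] and Hundal [10]. From now on $\{e_m\}$ is the unit vector basis of $\ell_p$.

LEMMA 12. Let $1<p<\infty$. There are a nonexpansive $S:\ell_p\to\ell_p$ with $S0=0$, a sequence $\{y_n\}_{n\ge0}$ in $B_{\ell_p}$, a number $r>0$ and integers $n_m\to\infty$ such that

(i) $\sum_n\|y_{n+1}-Sy_n\|<\infty$;

(ii) for each $k$, $y_n(k)\ne0$ for only finitely many $n$;

(iii) $\frac1{n_m+1}\sum_{n=0}^{n_m}\|y_n-re_m\|\to0$ and $\|S(\frac r2e_m)-\frac r2e_m\|\to0$ as $m\to\infty$.

PROOF. Let $\Gamma_m$ be the arc of nonnegative unit vectors in $\operatorname{span}\{e_m,e_{m+1}\}$. Its length is at most $2$. For $u\in\Gamma_m$, let $u^*=(u(k)^{p-1})_k$ be the norming functional. The map $u\mapsto u^*$ is uniformly continuous on $\Gamma_m$, and for $u,v\in\Gamma_m$,
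$$0\le1-\langle u,v^*\rangle\le\langle u-v,u^*-v^*\rangle\le\|u-v\|\,\|u^*-v^*\| .$$
Subdividing the arcs finely enough, we thus obtain distinct points $u_0=e_1,u_1,u_2,\dots$ which run in order along $\Gamma_1,\Gamma_2,\dots$, include every $e_m$, and satisfy
$$\|u_i-u_{i-1}\|\to0,\qquad\theta_i:=\langle u_{i-1},u_i^*\rangle>0,\qquad r:=\prod_{i\ge1}\theta_i>0 .$$
Put $z_0=u_0$ and $z_i=\theta_1\cdots\theta_iu_i$.

If $u_{i-1},u_i\in\Gamma_m$ and $u_i=\alpha e_m+\beta e_{m+1}$, set
$$g_i(x)=\beta x(m)-\alpha x(m+1),\qquad v_i=\alpha^{p-1}e_{m+1}-\beta^{p-1}e_m,\qquad P_ix=x+g_i(x)v_i .$$
We have $g_i(u_i)=0$, $g_i(v_i)=-1$ and $\langle v_i,u_i^*\rangle=0$. So $P_i$ acts on $\operatorname{span}\{e_m,e_{m+1}\}$ as $x\mapsto\langle x,u_i^*\rangle u_i$, and it leaves the other coordinates unchanged. Hence $\|P_i\|=1$ and $P_iz_{i-1}=z_i$. Also $0<g_i(z_{i-1})\le1$.

Let $N_i=2^{i^2}$, $c_i=g_i(z_{i-1})/N_i$ and
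$$R_ix=x+\min\{c_i,g_i(x)^+\}\,v_i .$$
The vector $R_ix-R_iy$ is a convex combination of $x-y$ and $P_i(x-y)$, so $R_i$ is nonexpansive. Moreover $R_i0=0$ and $\|R_ix-x\|\le2/N_i$. Therefore $S=\lim_iR_i\cdots R_2R_1$ exists, is nonexpansive, and fixes $0$.

If $x$ is a nonnegative combination of $u_{i-1}$ and $u_i$, then $g_j(x)\le0$ for all $j<i$. For such $x$,
$$\|Sx-R_ix\|\le\sum_{j>i}2/N_j\le4/N_{i+1}. \tag{6}$$

Let $\{y_n\}$ traverse the segments $[z_{i-1},z_i]$, $i=1,2,\dots$, using $N_i$ equal steps $c_iv_i$ on the $i$-th one. During these steps $y_{n+1}=R_iy_n$. So (i) follows from (6) and $\sum N_i/N_{i+1}<\infty$. Assertion (ii) is clear.

If $u_i=e_m$, put $n_m=N_1+\dots+N_i$. Then $N_i/n_m\to1$, and the segment $[z_{i-1},z_i]$ lies within $o(1)$ of $re_m$. This gives the first limit in (iii). The second follows from (6), because $R_i$ fixes $\frac r2e_m$. ∎

LEMMA 13. Let $1<p<\infty$. Let $E_m$ be subspaces of $X$, and let $1\le\kappa_m\to1$ be such that
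$$\sum\kappa_m^{-p}\|u_m\|^p\le\Big\|\sum u_m\Big\|^p\le\sum\kappa_m^p\|u_m\|^p \tag{7}$$
for all finite sums with $u_m\in E_m$. If there is a flat sequence with $a_m,b_m\in E_m$, then $X$ is not an (A)-space.

PROOF. Take the objects of Lemma 12. Let $I_0,I_1$ be the linear isometries of $\ell_p$ with $I_0e_m=e_{2m}$ and $I_1e_m=e_{2m-1}$. Define
$$\tilde S(I_0x+I_1y)=I_0Sy+I_1Sx,\qquad \tilde y_n=I_{n\bmod2}\,y_n .$$
Then $\tilde S$ is nonexpansive and $\sum\|\tilde y_{n+1}-\tilde S\tilde y_n\|<\infty$. The number $L_k$ of indices $n$ with $\tilde y_n(k)\ne0$ is finite.

The numbers $\eta_k=(1-\kappa_k^{-2}\|a_k\|)+(1-\|a_k\|)$ tend to zero. The hypotheses pass to subsequences, so we may assume that $\sum L_k\eta_k<\infty$. Changing the signs of some $b_{2m}$, we may also assume that
$$\|b_{2m-1}+b_{2m}\|\ge\varepsilon:=\inf_k\|b_k\|\qquad\text{for all }m.$$

Let $Y$ be the closed linear span of the $E_k$, let $f_k$ be a norming functional of $a_k$, and put $\phi(t)=\min\{t,r-t\}$. By (1) and (7), the formulas
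$$U\Big(\sum u_k\Big)=\sum\kappa_k^{-1}f_k(u_k)e_k,\qquad Vs=\sum\kappa_k^{-1}\big(s(k)a_k+\phi(s(k))b_k\big)$$
define nonexpansive mappings $U:Y\to\ell_p$ and $V:\ell_p\to Y$ that send $0$ to $0$. They satisfy $\|UVs-s\|\le\sum\eta_k|s(k)|$. Hence $T=V\tilde SU$ is a nonexpansive self-mapping of $B_Y$, and the points $x_n=V\tilde y_n\in B_Y$ satisfy
$$\sum_n\|x_{n+1}-Tx_n\|\le\sum_n\|\tilde y_{n+1}-\tilde S\tilde y_n\|+\sum_kL_k\eta_k<\infty .$$

Write $\bar x_n=\frac1{n+1}\sum_{j=0}^nx_j$ and $\delta_k=\sum_{n\ge k}\|x_{n+1}-Tx_n\|$. We have $\|x_{k+j}-T^jx_k\|\le\delta_k$ for all $j$, and so $\limsup_n\|\bar x_n-T_nx_k\|\le\delta_k$. Since $\delta_k\to0$, property (A) for $T$ would give $\|\bar x_n-T\bar x_n\|\to0$.

However, $\phi(0)=\phi(r)=0$, so Lemma 12(iii) gives
$$\bar x_{n_m}=\tfrac r2(a_{2m-1}+a_{2m})+o(1).$$
Then both $U\bar x_{n_m}$ and $\tilde SU\bar x_{n_m}$ equal $\frac r2(e_{2m-1}+e_{2m})+o(1)$. Since $\phi(r/2)=r/2$,
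$$T\bar x_{n_m}-\bar x_{n_m}=\tfrac r2(b_{2m-1}+b_{2m})+o(1).$$
The norm of the right side is at least $r\varepsilon/2-o(1)$. So $T$ does not have property (A). ∎

THEOREM 14. Let $X$ be a Banach space and $1<p<\infty$. The following are equivalent:

(a) $X$ is uniformly convex;

(b) $L_p([0,1];X)$ is an (A)-space;

(c) $\ell_p(X)$ is an (A)-space;

(d) there is a positive sequence $\rho_n\to0$ such that $\|T_nx-T(T_nx)\|=O(\rho_n)$ for every nonexpansive $T:B_X\to B_X$ and every $x\in B_X$, with a constant that may depend on $T$ and $x$.

PROOF. If $X$ is uniformly convex, so is $L_p([0,1];X)$ by [5]. Hence Lemma 1 shows that (a) implies (b) and (d). Since $\ell_p(X)$ embeds isometrically in $L_p([0,1];X)$, (b) implies (c). Lemma 13, applied to the coordinate copies of $X$ with $\kappa_m=1$, shows that (c) implies (a).

It remains to disprove (d) when $X$ has a flat sequence $(a_m,b_m)$. Put $\varepsilon=\inf\|b_m\|$, and let $\rho_n\to0$ be positive. In the complete space of nonexpansive self-mappings of $B_X$ with the uniform metric, the sets
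$$G_k=\{T:\ \|T_n0-T(T_n0)\|>\sqrt{\rho_n}\ \text{ for some } n\ge k\}$$
are open. Any member of their intersection violates (d). By Baire's theorem it suffices to show that each $G_k$ is dense. We make a given mapping locally constant and then perturb it, a technique used in [3].

Fix $T$ and $\eta\in(0,1)$. Let $z$ be the fixed point of $(1-\eta)T$, so that $\|z\|\le1-\eta$. Put $s=\eta e^{-1/\eta}$ and
$$h(t)=\min\{1,\eta\log^+(t/s)\},\qquad\Psi x=z+h(\|x-z\|)(x-z).$$
The mapping $\Psi$ preserves $B_X$ and moves points by at most $\eta$. It is $(1+\eta)$-Lipschitz, because $t'(h(t)-h(t'))\le\eta(t-t')$ for $t\ge t'\ge0$.

Hence $Q=(1-\eta)T\Psi$ is a strict contraction within $2\eta$ of $T$, and $Q=z$ on $z+sB_X$. So there is a first index $l$ with $Q^l0=z$. Choose $\theta>0$ such that $2\theta\le s$ and $\|Q^j0-z\|\ge2\theta$ for all $j<l$.

Let $W$ be the mapping of Example 10 for $a_m,b_m,\theta$, and put $Hx=Qx+W(x-z)$. Then $Hx=z+W(x-z)$ where $\|x-z\|\le2\theta$, and $Hx=Qx$ where $\|x-z\|\ge2\theta$. Cutting a segment into at most three pieces shows that $H$ is nonexpansive. It maps $B_X$ into itself and lies within $3\eta$ of $T$. Moreover $H^{l+j}0=z+W^j0$ for $j\ge0$. By (5),
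$$\|H_n0-z-\theta a_m\|\le\frac{2l+1}{n+1}+n\theta(1-\|a_m\|),$$
and consequently
$$\|H_n0-H(H_n0)\|\ge\theta\varepsilon-\frac{4l+2}{n+1}-(2n+1)\theta(1-\|a_m\|).$$
Neither $\theta$ nor $l$ depends on $m$. Taking first $n\ge k$ large and then $m$ large, we obtain $H\in G_k$. ∎

For two familiar classes, the passage to $\ell_p(X)$ is unnecessary. Following Kalton and Werner [13], $X$ has *property $(m_p)$* if
$$\limsup_n\|x+y_n\|^p=\|x\|^p+\limsup_n\|y_n\|^p$$
for every $x$ and every weakly null sequence $\{y_n\}$. For $1<p<\infty$, all closed subspaces of $\ell_p$-sums of finite-dimensional spaces are reflexive and have this property.

For a positive nonincreasing weight $w\in c_0\setminus\ell_1$, the Lorentz sequence space $d(w,p)$ has the norm $\|x\|=\sup_\pi(\sum_nw_n|x(\pi(n))|^p)^{1/p}$, where $\pi$ runs over the permutations of $\mathbb N$ (see [16]).

THEOREM 15. Let $1<p<\infty$. Let $X$ be a reflexive space with property $(m_p)$, or a Lorentz sequence space $d(w,p)$. Then $X$ is an (A)-space if and only if it is uniformly convex.

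PROOF. Sufficiency is Lemma 1. Suppose that $X$ is not uniformly convex. By Theorem 11 we may assume that it is strictly convex. We verify the hypotheses of Lemma 13.

Let $X$ be reflexive with property $(m_p)$, and let $(a_m,b_m)$ be a flat sequence. Passing to a subsequence, write $a_m=a+a_m'$ and $b_m=b+b_m'$, where $a_m',b_m'$ are weakly null and the limits below exist. Then
$$\|a\pm b\|^p+\lim\|a_m'\pm b_m'\|^p\le1=\|a\|^p+\lim\|a_m'\|^p .$$
Averaging over the two signs and using strict convexity gives $b=0$. Hence $\lim\|a_m'\pm b_m\|\le\lim\|a_m'\|$. Dividing $a_m'$ and $b_m$ by $\max\|a_m'\pm b_m\|$, we get a flat sequence whose two components are weakly null. We denote it again by $(a_m,b_m)$.

Put $E_m=\operatorname{span}\{a_m,b_m\}$. If $\|sa_m+tb_m\|\le1$, then (1) gives $|s|\,\|a_m\|\le1+|t|(1-\|a_m\|)$, and also $|t|\,\|b_m\|\le1+|s|$. So $s$ and $t$ are bounded uniformly for large $m$. Every bounded sequence $y_m\in E_m$ is therefore weakly null.

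By $(m_p)$ and the compactness of finite-dimensional balls, we can now pass to a subsequence such that
$$e^{-2^{-m}}(\|x\|^p+\|y\|^p)\le\|x+y\|^p\le e^{2^{-m}}(\|x\|^p+\|y\|^p)$$
for $x\in E_1+\dots+E_{m-1}$ and $y\in E_m$. Induction gives (7) with $\kappa_m^p=\exp(2^{1-m})$.

Now let $X=d(w,p)$, and put $\Lambda(n)=w_1+\dots+w_n$. By [1], $X$ is uniformly convex if and only if $\inf_n\Lambda(2n)/\Lambda(n)>1$. So there are integers $0=k_0<k_1<\cdots$ with $\Lambda(2k_m)/\Lambda(k_m)\to1$ and $\Lambda(k_{m-1})/\Lambda(k_m)\to0$. Take pairwise disjoint sets $A_m,B_m\subset\mathbb N$ of cardinality $k_m$. The pairs
$$a_m=\Lambda(2k_m)^{-1/p}\,1_{A_m},\qquad b_m=\Lambda(2k_m)^{-1/p}\,1_{B_m}$$
form a flat sequence.

For $u_m=s_m1_{A_m}+t_m1_{B_m}$ we have $\|\sum u_m\|^p\le\sum\|u_m\|^p$ and $\|u_m\|^p\le\Lambda(2k_m)\max\{|s_m|,|t_m|\}^p$. Assigning the weights $w_n$, $k_{m-1}<n\le k_m$, to coordinates where $|u_m|$ is largest gives
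$$\Big\|\sum u_m\Big\|^p\ge\sum\big(\Lambda(k_m)-\Lambda(k_{m-1})\big)\max\{|s_m|,|t_m|\}^p .$$
Thus (7) holds with $\kappa_m^p=\Lambda(2k_m)/(\Lambda(k_m)-\Lambda(k_{m-1}))\to1$. ∎

EXAMPLE 16. Let $X$ be the $\ell_2$-sum of the planes $\ell_q^2$, $q=2,3,\dots$. It is isomorphic to Hilbert space and strictly convex. Its duality mapping acts separately on each plane, so it is norm-to-weak uniformly continuous on bounded sets. Hence the norm is uniformly Gâteaux differentiable. It is not uniformly convex, so $X$ is not an (A)-space by Theorem 15. Property (A) is therefore not a consequence of the other hypotheses in [19].

Likewise, for $1<p<\infty$ the Cesàro sequence space $ces_p$ embeds isometrically in the $\ell_p$-sum of the spaces $\ell_1^n$, through $x\mapsto\big(\frac1n(x(1),\dots,x(n))\big)_n$. It is not uniformly convex, since $\|e_{n+1}\|/\|e_n\|\to1$ and $\|e_n\pm e_{n+1}\|/\|e_n\|\to2$. So it is not an (A)-space.

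We have not obtained a geometric description of all (A)-spaces. In particular, we do not know whether every (A)-space is superreflexive.
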